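# Minimax Static Budget Allocation for Ordinal Optimization with Only Finite Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal computing budget allocation (OCBA) of Chen, Lin, Yücesan and Chick is derived for normal outputs and an infinite budget. We study the same static allocation problem for $k$ designs whose independent outputs may have any distributions with given variance bounds. The error is the worst case over these distributions and over means that respect given gaps to a nominal best design, with at most one gap reversed. We show that the smallest error over all static allocations and all selection rules is $e^{-T/H}$, where $H$ is the value of a convex program in one variable. This holds at every budget $T>k$, up to $k$ replications and factors polynomial in $k$ and $T/H$. The allocation uses the gaps and the variance bounds, as OCBA does. The final selection needs only the variance bounds, or only a target error level. Moreover, $H$ exceeds its normal-theory counterpart by at most $k$, whereas the unmodified OCBA proportions can lose an unbounded factor.

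**Keywords:** ordinal optimization, computing budget allocation, ranking and selection, heavy tails, empirical likelihood

## 1. Introduction

The reliability of a choice among $k$ simulated designs depends on how the $T$ available replications are divided. Chen et al. (2000, Theorem 1) give the standard answer. If design $b$ is best, design $i$ trails it by $\delta_i$, and the variances are $\sigma_i^2$, their OCBA rule takes

$$\frac{N_i}{N_j}=\Big(\frac{\sigma_i/\delta_i}{\sigma_j/\delta_j}\Big)^2\quad(i,j\ne b),\qquad N_b=\sigma_b\Big(\sum_{i\ne b}N_i^2/\sigma_i^2\Big)^{1/2}.\tag{1}$$

Their theorem speaks of random variables with finite variances. Its derivation, however, assumes normal outputs, replaces the probability of correct selection $P\{CS\}$ by a Bonferroni bound, supposes $N_b\gg N_i$, and lets $T\to\infty$. We ask which allocation is best, and what it guarantees, when the variances are all that is known about the noise.

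Earlier work removes some of these restrictions. Glynn and Juneja (2004) find the static allocation with the best error exponent for sample means, assuming light tails and known rate functions. Shin et al. (2018) study its approximation by two moments when the gaps are small. Under heavy tails, sample means can err with polynomially small probability (Blanchet et al., 2008). Truncation and robust estimation restore exponential decay when moment bounds are available (Catoni, 2012; Glynn and Juneja, 2015). Agrawal et al. (2020) obtain the asymptotically optimal sample size under moment bounds in the fixed-confidence problem, where the budget is random.

Two lines of work are closest to ours. The first concerns estimation of a single mean with finite variance. Degenne and Mathieu (2024), building on Nishiyama (2020), show that the best exponent for an error of $u$ standard deviations is $\frac12\log(1+u^2)$. Van Parys and Zwart (2026) attain it with M-estimators. These estimators are tuned to one confidence level or one accuracy, while a comparison of two designs can be lost through any split of the gap between their errors. Fixing one split and taking a union bound can give away half of the exponent.

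The second line concerns normal outputs with unknown variances (Jourdan et al., 2023; Du et al., 2025). The allocation program obtained below already appears there, where it describes a fixed-confidence sample size or a posterior convergence rate. Our contribution is to prove that it governs the frequentist fixed-budget error over all finite-variance distributions.

For static allocations and independent outputs, we i) bound the minimax error defined in Section 2 from both sides at every budget $T>k$, with matching exponents; ii) construct one estimator that, given a variance bound, has the optimal exponent at all accuracies simultaneously; iii) obtain the same selection guarantee without variance bounds when a target error level is supplied; and iv) show that dropping normality costs, to first order as the error $\varepsilon$ tends to zero, at most $\log(1/\varepsilon)$ further replications per design.

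Section 2 formulates the problem. Section 3 derives the selection rules and the allocation. Section 4 compares the allocation with normal-theory procedures, and Section 5 concludes.

## 2. Problem Statement

Design $i$ produces i.i.d. outputs with mean $J_i$ and variance at most $\sigma_i^2$, where $\sigma_i>0$. Different designs are independent, and $k\ge2$. Design $b$ has the unique smallest mean, and $\delta_i=J_i-J_b$. An allocation $N=(N_1,\dots,N_k)$ is fixed before sampling. A selection rule is any possibly randomized map from the outputs to a design. As in Glynn and Juneja (2004), $P\{CS\}$ is the sampling probability that the best design is chosen. For normal outputs and sample means, its Bonferroni bound is the objective of Chen et al. (2000) with true gaps in place of observed ones.

Write $I(u)=\frac12\log(1+u^2)$ and

$$g_{ij}(\delta;s,s')=\min\{N_iI(u/s)+N_jI(v/s'):\ |u|+|v|\ge\delta\}.$$

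The exponents that we will establish are

$$G_i(N)=g_{bi}(\delta_i;\sigma_b,\sigma_i)=\min_{0\le x\le\delta_i}\Big\{N_bI\Big(\frac{x}{\sigma_b}\Big)+N_iI\Big(\frac{\delta_i-x}{\sigma_i}\Big)\Big\},\qquad G(N)=\min_{i\ne b}G_i(N).\tag{2}$$

On $[0,\infty)^k$ the function $G$ is nondecreasing and homogeneous of degree one. Define

$$H=\min\Big\{\sum_i n_i:\ n\in[0,\infty)^k,\ G(n)\ge1\Big\},\qquad\text{so that}\qquad G(N)\le\frac1H\sum_iN_i.\tag{3}$$

An optimization over all selection rules needs alternatives in which $b$ is not best, since otherwise the rule that always answers $b$ is perfect. We therefore allow any one comparison with $b$ to be reversed. Let $\mathcal P$ consist of all $k$-tuples of distributions with variances at most $\sigma_i^2$ whose means $m_i$ satisfy

$$|m_i-m_b|\ge\delta_i\ \text{ for all }i\ne b,\qquad m_i<m_b\ \text{ for at most one }i.$$

Our problem is to find

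$$R(T)=\inf_{N:\,\sum_iN_i\le T}\ \inf_{\text{rules}}\ \sup_{\mathcal P}\ \big(1-P\{CS\}\big),\tag{4}$$

where the $N_i$ are nonnegative integers.

The given means minimize the exponent over this class:

$$\text{(2), computed from the means of any member of }\mathcal P\text{ and the bounds }\sigma_i,\text{ is at least }G(N).\tag{5}$$

For comparisons involving $b$, this holds because $g_{bi}$ is nondecreasing in the gap and does not depend on its direction. If $i\ne b$ is best and $j\ne b,i$, their gap is at least $\delta_i+\delta_j$. Then $|u|\ge\delta_i$ or $|v|\ge\delta_j$ in the definition of $g_{ij}$, and $N_lI(\delta_l/\sigma_l)\ge G_l(N)$ for $l=i,j$.

Our bounds use two nonincreasing functions of $L\ge0$, each equal to $e^{-L}$ up to a polynomial factor:

$$\psi(L)=\min\{1,\ 10^6(1+L)^4e^{-L}\},\qquad \chi(L)=\frac{e^{-L}}{2\pi(1+L)}.$$

## 3. A Finite-Budget Allocation Rule

We first construct two selection rules from a common score. We then bound their errors, prove a lower bound for all rules, and optimize the allocation.

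### 3.1. Scoring a Candidate Mean

Given a sample $x_1,\dots,x_n$, a candidate mean $m$ and a scale $s>0$, put $v_j=(1,(x_j-m)/s)^\top$ and

$$\Lambda(m,s)=\max_M\sum_{j=1}^n\log(v_j^\top Mv_j),\tag{6}$$

where $M$ ranges over the positive semidefinite $2\times2$ matrices of trace one. This is a dual form of the empirical likelihood statistic (Owen, 1988) under a mean constraint and a variance bound. A statistic of this kind also underlies the estimator of Degenne and Mathieu (2024). Taking $M=\mathrm{diag}(1,0)$ shows that $\Lambda\ge0$. By compactness, $e^\Lambda$ and hence $\Lambda$ are continuous in the sample and in $(m,s)$.

Let $M$ be a maximizer and set $p_j=1/(n\,v_j^\top Mv_j)$. For a unit vector $u$, the derivative of the objective in the direction $uu^\top-M$ is nonpositive, so $\sum_jp_j(u^\top v_j)^2\le1$. By scaling,

$$\Lambda(m,s)=-\sum_j\log(np_j),\qquad \sum_jp_jf(x_j)^2\le E f(Y)^2\tag{7}$$

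for every affine $f$ and every $Y$ with mean $m$ and variance $s^2$.

For divergences between probability laws, the extremality of two-point laws used next is due to Nishiyama (2020, 2021). We prove the form that we need.

**LEMMA 1.** *Let $q,q'$ be laws with positive masses on the same two points, with means $m,m'$ and standard deviations $s,s'$. For every sample and every $\lambda\in[0,1]$,*

$$\lambda\Lambda(m,s)+(1-\lambda)\Lambda(m',s')\ge-n\log\sum_{l=1}^2q_l^\lambda (q'_l)^{1-\lambda}.$$

*Proof.* The cases $\lambda=0,1$ follow from $\Lambda\ge0$, so let $0<\lambda<1$. For positive numbers $w,p,p'$,

$$\min_y\{wpy^2+p'(1-y)^2\}=\frac{wpp'}{wp+p'}.$$

Choose the affine $f$ whose value at the $l$th support point attains this minimum for $(q_l,q_l')$. Let $p_j,p_j'$ be the weights in (7) for $(m,s)$ and $(m',s')$. Then

$$\sum_j\frac{wp_jp_j'}{wp_j+p_j'}\le w\sum_jp_jf(x_j)^2+\sum_jp_j'(1-f(x_j))^2\le\sum_l\frac{wq_lq_l'}{wq_l+q_l'}.$$

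Integrate against $w^{-1-\lambda}\,dw$ on $(0,\infty)$. The substitution $w=zp'/p$ turns each term into $p^\lambda(p')^{1-\lambda}$ times the finite constant $\int_0^\infty z^{-\lambda}(1+z)^{-1}dz$. Hence

$$\sum_jp_j^\lambda(p_j')^{1-\lambda}\le\sum_lq_l^\lambda(q_l')^{1-\lambda}.$$

The first part of (7) and the concavity of the logarithm finish the proof. ∎

We use two choices of $q,q'$. For $h=\sinh a\ge0$, let $Q^+(c,s,h)$ put masses $e^{\pm a}/(2\cosh a)$ at the points $c\pm s\cosh a$. Let $Q^-(c,s,h)$ be its reflection about $c$. These laws have means $c\pm sh$ and variance $s^2$, and $\log\cosh a=I(h)$. For $\lambda=(1-t)/2$, the sum in Lemma 1 equals $\cosh(ta)/\cosh a$. Since $\sinh(ta)\le th$ for $0\le t\le1$,

$$\frac{1-t}2\Lambda(m,s)+\frac{1+t}2\Lambda(m',s)\ge n\,[I(h)-I(th)]\qquad\text{if }|m-m'|=2hs.\tag{8}$$

For unequal scales and $m<m'$, take the circle through $(m,s)$ and $(m',s')$ with center $(c,0)$ and radius $r$. Write $(m,s)=(c-r\cos\phi,\,r\sin\phi)$, and define $\phi'$ likewise, so that $0<\phi<\phi'<\pi$. The law with masses $\cos^2(\phi/2)$ and $\sin^2(\phi/2)$ at $c-r$ and $c+r$ has mean $m$ and standard deviation $s$. For $\lambda=1/2$, the sum in Lemma 1 is $\cos((\phi'-\phi)/2)$, while $(m'-m)/(s+s')=\tan((\phi'-\phi)/2)$. Thus

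$$\frac{\Lambda(m,s)+\Lambda(m',s')}2\ge nI\Big(\frac{m'-m}{s+s'}\Big).\tag{9}$$

This also holds for $m>m'$ by symmetry, and trivially for $m=m'$.

### 3.2. Two Selection Rules

The following inequality allows one estimator to serve at every accuracy.

**LEMMA 2.** *For $h>0$ and $0\le w\le h$, there is $t\in[0,1]$ such that*

$$\frac{1-t}2I(h+w)+\frac{1+t}2I(h-w)\le I(h)-I(th).\tag{10}$$

*Proof.* Put $A=h^2$ and $B=h^2-w^2$.

Suppose first that $(1+B)(2+A)\le4$, and take $t=w/h$. Using $2I(u)=\int_0^1u^2(1+zu^2)^{-1}dz$, twice the left and right sides of (10) are, respectively,

$$\int_0^1\frac{B(1+zB)}{(1+zB)^2+4zw^2}\,dz\qquad\text{and}\qquad\int_0^1\frac{B}{(1+zA)(1+zw^2)}\,dz.$$

The first integrand is at most the second, because

$$(1+zB)(1+zA)(1+zw^2)=(1+zB)^2+zw^2(1+zB)(2+zA)\le(1+zB)^2+4zw^2.$$

Otherwise $B>(2-A)/(2+A)$. Put $C=1+h^2+w^2=1+2A-B$ and take $t=w/(hC)$. We have

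$$I(h+w)-I(h-w)=\operatorname{artanh}\frac{2hw}{C}\ge\frac{2hw}C,\qquad 2I(th)\le\frac{w^2}{C^2},$$

$$I(h+w)+I(h-w)-2I(h)=\frac12\log\Big(1+\frac{w^2(2-A-B)}{(1+A)^2}\Big)\le\frac{w^2(2-A-B)}{2(1+A)^2}.$$

It therefore suffices to show that $(2-A-B)C^2\le2(1+A)^2$. This is clear if $A+B\ge2$. If $A+B<2$, the lower bound on $B$ gives

$$0<2-A-B<\frac{(2-A)(1+A)}{2+A},\qquad C<\frac{2A(A+3)}{2+A},$$

and so

$$(2-A-B)C^2\le(1+A)\cdot\frac{2A(2-A)(A+3)}{(2+A)^2}\cdot\frac{2A(A+3)}{2+A}.$$

The last factor is at most $2(1+A)$. The middle factor is less than one, since

$$(2+A)^2-2A(2-A)(A+3)=2A(A-1)^2+(7A^2-10A+4)>0.\qquad∎$$

**LEMMA 3.** *For each $\sigma>0$ and $n\ge1$, there is a measurable estimator $\hat J$ such that, for every sample,*

$$nI\big((\hat J-m)/\sigma\big)\le\Lambda(m,\sigma)\qquad\text{for all }m\in\mathbb R.\tag{11}$$

*Reflecting the sample about any point reflects $\hat J$ about that point.*

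*Proof.* Let $r(m)=\sigma\big(e^{2\Lambda(m,\sigma)/n}-1\big)^{1/2}$, so that $\Lambda(m,\sigma)=nI(r(m)/\sigma)$. We claim that $|m-m'|\le r(m)+r(m')$ for all $m,m'$.

If not, label the points so that $r(m)\ge r(m')$, and put

$$h=\frac{|m-m'|}{2\sigma},\qquad w=\frac{r(m)-r(m')}{2\sigma}.$$

Then $r(m)/\sigma<h+w$ and $r(m')/\sigma<h-w$. Hence $\Lambda(m,\sigma)<nI(h+w)$ and $\Lambda(m',\sigma)<nI(h-w)$. With $t$ from Lemma 2, this contradicts (8).

The claim gives $\sup_m(m-r(m))\le\inf_m(m+r(m))$, with both sides finite. Set

$$\hat J=\tfrac12\Big[\sup_m\big(m-r(m)\big)+\inf_m\big(m+r(m)\big)\Big].\tag{12}$$

Then $|\hat J-m|\le r(m)$ for all $m$, which is (11). By continuity, the extrema may be taken over rational $m$, so $\hat J$ is measurable. Reflecting both the sample and $m$ leaves (6) unchanged, as one sees by changing the sign of $M_{12}$. This proves the last assertion. ∎

Intersecting intervals to cover many confidence levels is a device of Devroye et al. (2016). Lemma 2 shows that here it loses nothing in the exponent.

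Let $\Lambda_i$ denote the score of the $N_i\ge1$ outputs of design $i$.

**Rule A (variance bounds given).** Compute $\hat J_i$ from (12) with $\sigma=\sigma_i$. Select the smallest, breaking ties uniformly at random.

If $\hat J_i\le\hat J_b$, then $|\hat J_b-J_b|+|\hat J_i-J_i|\ge\delta_i$. By (11),

$$\text{Rule A errs only if }\ \Lambda_b(J_b,\sigma_b)+\Lambda_i(J_i,\sigma_i)\ge G_i(N)\ \text{ for some }i\ne b.\tag{13}$$

**Rule B (a level $L>0$ given).** Say that $i$ *beats* $j$ if there are $m_i<m_j$ and $s_i,s_j>0$ with

$$\Lambda_i(m_i,s_i)+\Lambda_j(m_j,s_j)<L\le g_{ij}(m_j-m_i;s_i,s_j).$$

Select a design that beats all the others if there is one, and select design 1 otherwise.

The event that $i$ beats $j$ is a union of open sets, so it is measurable. Two designs cannot beat each other. To see this, suppose that $(m,s)$ witnesses that $i$ beats $j$ and that $(m',s')$ witnesses the reverse. For $l=i,j$, put

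$$y_l=\frac{s_l'm_l+s_lm_l'}{s_l+s_l'},\qquad d_l=\frac{|m_l-m_l'|}{s_l+s_l'}=\frac{|y_l-m_l|}{s_l}=\frac{|y_l-m_l'|}{s_l'}.$$

By (9), $N_iI(d_i)+N_jI(d_j)<L$. If $y_i\ge y_j$, then $|y_i-m_i|+|y_j-m_j|\ge m_j-m_i$. This gives $g_{ij}(m_j-m_i;s_i,s_j)<L$, contradicting the first witness. If $y_i<y_j$, the same argument contradicts the second witness.

Using $(J_b,\sigma_b)$ and $(J_i,\sigma_i)$ as witnesses, we conclude that for $L\le G(N)$,

$$\text{Rule B errs only if }\ \Lambda_b(J_b,\sigma_b)+\Lambda_i(J_i,\sigma_i)\ge L\ \text{ for some }i\ne b.\tag{14}$$

### 3.3. An Upper Bound on the Error

The usual mixture argument bounds the events in (13) and (14) with a factor polynomial in the sample sizes (Agrawal et al., 2021; Degenne and Mathieu, 2024). Ming et al. (2026) remove such a factor for a single mean constraint. We need a bound that stays useful when the gaps are small and the samples are large, so we restrict the mixture to a Hellinger ball.

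**LEMMA 4.** *For $i\ne b$ and $L\ge0$, $\ P\{\Lambda_b(J_b,\sigma_b)+\Lambda_i(J_i,\sigma_i)\ge L\}\le\psi(L)$.*

*Proof.* We may assume $L\ge2$, since otherwise $\psi(L)=1$. A standardized output $Y=(X-J)/\sigma$ has $EY=0$ and $EY^2\le1$. With $v=(1,Y)^\top$,

$$0\le v^\top Mv\le1+2M_{12}Y+M_{22}(Y^2-EY^2).$$

The pair $(M_{12},M_{22})$ ranges over a closed disk containing the origin. The sum of the two scores is therefore at most $\max_{\theta\in D}F(\theta)$, where $D\subset\mathbb R^4$ is a product of two disks and $F(\theta)=\sum_l\log Z_l(\theta)$. Here the $Z_l$ are independent nonnegative affine random functions with $EZ_l(\theta)=1$ and $Z_l(0)=1$. In particular, $F$ is concave and $F(0)=0$.

The function

$$V(\theta)=\sum_lE\big(\sqrt{Z_l(\theta)}-1\big)^2=2\sum_l\big(1-E\sqrt{Z_l(\theta)}\big)$$

is convex and continuous, and $V(0)=0$. So $K=\{\theta\in D:V(\theta)\le8L\}$ is compact and convex, with nonempty interior. Let $\nu$ be the uniform distribution on $K$, and put

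$$U_1=\int e^{F}d\nu,\qquad U_2=\int e^{(F+V)/2}d\nu,\qquad W=-\int F(\theta/2)\,d\nu(\theta).$$

Independence gives $EU_1=1$ and $EU_2\le1$. Next, $Z_l(\theta/2)=(1+Z_l(\theta))/2$, and for $z\ge0$,

$$\frac2{1+z}=1-\frac{z-1}2+\frac{(z-1)^2}{2(1+z)}\le1-\frac{z-1}2+(\sqrt z-1)^2.$$

Hence $Ee^{-F(\theta/2)}\le e^{V(\theta)}$. Jensen's inequality gives $Ee^W\le e^{8L}$, so $P\{W>9L\}\le e^{-L}$.

Suppose now that $W\le9L$ and $\max_DF\ge L$. Put $t=1/(10L)\le1/20$. For any $\theta^*\in K$, the map $\theta\mapsto\theta_t=(1-t)\theta^*+t\theta/2$ sends $K$ into $K$ and multiplies volumes by $(20L)^{-4}$. By concavity,

$$\int F(\theta_t)\,d\nu(\theta)\ge(1-t)F(\theta^*)-9tL.$$

If $K$ contains a maximizer of $F$, take it as $\theta^*$. Jensen's inequality then gives $U_1\ge(20L)^{-4}e^{L-1}$.

Otherwise, the segment from $0$ to a maximizer contains a point $\theta^*$ with $V(\theta^*)=8L$ and $F(\theta^*)\ge0$. Consider the deterministic pseudometric

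$$\rho(\theta,\theta')^2=\sum_lE\big(\sqrt{Z_l(\theta)}-\sqrt{Z_l(\theta')}\big)^2,$$

for which $V(\theta)=\rho(\theta,0)^2$. Convexity of $y\mapsto(\sqrt y-\sqrt z)^2$ gives

$$\rho(\theta_t,\theta^*)\le\sqrt t\,\rho(\theta/2,\theta^*)\le2\sqrt{8Lt}.$$

Therefore $V(\theta_t)\ge8L(1-2\sqrt t)^2\ge2L$, and $U_2\ge(20L)^{-4}e^{L-1/2}$.

By Markov's inequality, the probability in the lemma is at most $[1+(e+\sqrt e)(20L)^4]e^{-L}\le10^6(1+L)^4e^{-L}$. ∎

### 3.4. A Lower Bound on the Error

Let $N^+$ be $N$ with each coordinate rounded up to an even integer. A *symmetric index rule* estimates each mean from that design's outputs, by an estimator that commutes with reflections about every point. It selects the smallest estimate and breaks ties uniformly. Rule A is such a rule, as are selection by sample means and selection by medians of means.

**LEMMA 5.** *For every allocation $N$, every selection rule errs with probability at least $\chi(G(N^+))$ on some member of $\mathcal P$. For a symmetric index rule, that member can be chosen with means exactly $J_i$ and variances exactly $\sigma_i^2$.*

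*Proof.* A rule may ignore observations, so we give it $N^+$ replications. Let $i$ and $x$ attain $\gamma=G(N^+)$ in (2). Put

$$c=J_b+x,\qquad h=\sinh a=x/\sigma_b,\qquad h'=\sinh a'=(\delta_i-x)/\sigma_i.$$

Under $P$, let designs $b$ and $i$ have laws $Q^-(c,\sigma_b,h)$ and $Q^+(c,\sigma_i,h')$. Their means are $J_b$ and $J_i$. Under $P'$, reflect both laws about $c$, which reverses the gap.

Take as reference measure the law under which each output of these two designs is uniform on its two support points. Then $P$ and $P'$ have densities $e^{-\gamma+S}$ and $e^{-\gamma-S}$. Under the reference measure, $S$ is a sum of independent symmetric terms, $N_b^+$ of them equal to $\pm a$ and $N_i^+$ equal to $\pm a'$. Every function $\varphi$ of these outputs with values in $[0,1]$ thus satisfies

$$E_P(1-\varphi)+E_{P'}\varphi\ge e^{-\gamma}Ee^{-|S|}=e^{-\gamma}\int_{\mathbb R}\frac{\cos^{N_b^+}(a\omega)\cos^{N_i^+}(a'\omega)}{\pi(1+\omega^2)}\,d\omega.$$

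Put $\tau=N_b^+a^2+N_i^+a'^2$. Since the powers are even, the numerator is nonnegative and at least $1-\tau\omega^2/2$. Restricting to $|\omega|\le\tau^{-1/2}$ bounds the integral below by

$$\pi^{-1}\arctan(\tau^{-1/2})\ge\pi^{-1}(1+\tau)^{-1/2},$$

with the obvious interpretation if $\tau=0$.

Integrating $\tanh a\ge a/\sqrt{1+a^2}$ gives $I(h)=\log\cosh a\ge\sqrt{1+a^2}-1$. Hence $a^2\le2I(h)+I(h)^2$, and likewise for $a'$. Summing over the outputs gives $1+\tau\le(1+\gamma)^2$. Consequently,

$$E_P(1-\varphi)+E_{P'}\varphi\ge2\chi(\gamma).\tag{15}$$

For the first assertion, give each remaining design $j$ the constant output $J_j+2x$ under both $P$ and $P'$. Both configurations belong to $\mathcal P$, and their best designs are $b$ and $i$. Apply (15) with $\varphi$ equal to the conditional probability of selecting $b$.

For the second assertion, give each remaining design any law with mean $J_j$ and variance $\sigma_j^2$. Let $\varphi$ be $1$, $\frac12$ or $0$ according as the estimate for $b$ is below, equal to or above the estimate for $i$. The error under $P$ is at least $E_P(1-\varphi)$. By reflection this equals $E_{P'}\varphi$, so (15) applies. ∎

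### 3.5. The Allocation

It remains to solve (3). By (2) and continuity, $G_i(n)\ge1$ holds exactly when $n_i\ge f_i(n_b)$, where

$$f_i(z)=\sup_{0\le x<\delta_i}\frac{1-zI(x/\sigma_b)}{I((\delta_i-x)/\sigma_i)}\in(0,\infty].$$

As a supremum of affine functions, $f_i$ is convex and lower semicontinuous. It is infinite at $z=0$. It is finite when $zI(\delta_i/\sigma_b)>1$, because the numerator is then negative near $x=\delta_i$. Hence

$$H=\min_{z>0}\Big\{z+\sum_{i\ne b}f_i(z)\Big\},\tag{16}$$

and the minimum is attained at some $z^*$. For an integer $T>k$, set

$$N_b=\Big\lceil\frac{(T-k)z^*}H\Big\rceil,\qquad N_i=\Big\lceil\frac{(T-k)f_i(z^*)}H\Big\rceil\quad(i\ne b).\tag{17}$$

This uses at most $T$ replications and has $G(N)\ge(T-k)/H$. We can now state the main result.

**THEOREM 1.** *Consider $k\ge2$ independent designs with i.i.d. outputs of arbitrary distribution, means $J_i$, variances at most $\sigma_i^2$, and a unique best design $b$.*

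*(1) For every static allocation with all $N_i\ge1$, Rule A satisfies*

$$P\{CS\}\ge1-\sum_{i\ne b}\psi(G_i(N)).$$

*Rule B satisfies $P\{CS\}\ge1-(k-1)\psi(L)$ whenever $0<L\le G(N)$.*

*(2) For every integer $T>k$, the minimax error (4) over all static allocations and all selection rules satisfies*

$$\chi\Big(\frac{T+k}H\Big)\le R(T)\le(k-1)\,\psi\Big(\frac{T-k}H\Big).$$

*Allocation (17) achieves the upper bound with Rule A, and also with Rule B at level $L=(T-k)/H$. In particular, $-T^{-1}\log R(T)\to1/H$.*

*(3) Suppose that $N_i/T\to\alpha_i>0$ for all $i$. Over distributions with exactly the means $J_i$ and variances $\sigma_i^2$, the worst-case error of Rule A is $\exp\{-TG(\alpha)+o(T)\}$. No symmetric index rule has a larger worst-case exponent over these distributions, and no rule of any kind has a larger one over $\mathcal P$.*

*Proof.* Part (1) follows from (13), (14), Lemma 4 and a union bound. For the upper bound in part (2), apply part (1) to each member of $\mathcal P$, using (5) and (17). The lower bound is Lemma 5, since $G(N^+)\le(T+k)/H$ by (3). Part (3) follows from part (1), Lemma 5, and the continuity and homogeneity of $G$. ∎

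*Remark 1.* The functions $\psi$ and $\chi$ involve no problem parameters. Solving part (2) for $T$ shows that the least budget with $R(T)\le\varepsilon\le1/10$ is

$$H\big[\log(1/\varepsilon)+O(\log k+\log\log(1/\varepsilon))\big]+O(k),$$

with absolute implied constants, however small or unequal the gaps and variances are.

*Remark 2.* Let $k=2$, with gap $\delta\le\min(\sigma_1,\sigma_2)$. Taking $x=\delta\sigma_b/(\sigma_1+\sigma_2)$ in (2) gives

$$G(N)\le(N_1+N_2)\,I\big(\delta/(\sigma_1+\sigma_2)\big).$$

Since $I$ is convex on $[0,1]$, Jensen's inequality gives equality when $N_1/N_2=\sigma_1/\sigma_2$. So the classical ratio is optimal, and $1/H=I(\delta/(\sigma_1+\sigma_2))$.

In this case sequential sampling cannot improve the exponent. With this $x$, the construction in Lemma 5 has $a=a'$. The successive terms of $S$ are then i.i.d. under both $P$ and $P'$, whichever design is sampled. The same proof bounds the worst-case error of every sequential procedure below by $\chi((T+1)/H)$.

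The classical ratio is not optimal for all gaps when $\sigma_1\ne\sigma_2$. As $\delta\to\infty$, $G(\alpha)/\log\delta\to\min(\alpha_1,\alpha_2)$ uniformly over proportions $\alpha$, so the optimal proportions tend to one half.

*Remark 3.* As $z\to\infty$, $f_i(z)\to1/I(\delta_i/\sigma_i)$. The approximation $N_b\gg N_i$ behind (1) would therefore give

$$\frac{N_i}{N_j}\approx\frac{\log(1+\delta_j^2/\sigma_j^2)}{\log(1+\delta_i^2/\sigma_i^2)}.$$

Ryzhov (2016) met these ratios for expected improvement with unknown normal variances. For small standardized gaps they reduce to the ratios in (1). Theorem 1 uses neither approximation.

The procedure is as follows.

**A Static Procedure for Finite-Variance Outputs**

**Step 0.** Specify $T$ and planning values of $b$, $\delta_i$ and $\sigma_i$.

**Step 1.** Solve (16) and compute $N$ from (17).

**Step 2.** Run $N_i$ replications of each design $i$.

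**Step 3.** Select by Rule A, or by Rule B with $L=(T-k)/H$.

If the planning gaps or the nominal best design are wrong, part (1) of the theorem still applies with the true ones. Rule A requires valid variance bounds. Rule B requires only that the exponent (2), computed from the true parameters, be at least $L$.

## 4. Comparison with Other Allocation Procedures

By Theorem 1, positive proportions $\alpha$ combined with the best selection rule need $(1+o(1))\log(1/\varepsilon)/G(\alpha)$ replications to reach worst-case error $\varepsilon\to0$. We call $1/G(\alpha)$ the *cost* of $\alpha$. The least possible cost is $H$.

### 4.1. Normal-Theory Allocations

Replacing $I(u)$ by $u^2/2$ in (2) gives the exponent of Glynn and Juneja (2004) for normal outputs,

$$G^0(N)=\min_{i\ne b}\frac{\delta_i^2}{2(\sigma_b^2/N_b+\sigma_i^2/N_i)}.$$

Let $H^0$ be the value of (3) with $G^0$ in place of $G$. Any normal-theory allocation, including (1), keeps its exponent for all finite-variance outputs if the same number of replications is added to each design and Rule A is used.

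**COROLLARY 1.** *If $N$ has positive coordinates and $G^0(N)=L$, then $G(N_1+L,\dots,N_k+L)\ge L$. Consequently,*

$$H^0\le H\le H^0+k.$$

*The term $k$ cannot be replaced by $ck$ with an absolute constant $c<1$.*

*Proof.* Put $y=u^2/2$. Then $y/(1+y)\le I(u)\le y$. The upper bound gives $H\ge H^0$. The lower bound gives

$$(n+L)I(u)\ge\frac{ny+yL}{1+y}\ge\min(ny,L).$$

Apply this to both terms in (2). The two corresponding values of $ny$ sum to at least $L$, and so do their truncations at $L$. This proves the first assertion. Taking $L=1$ gives $H\le H^0+k$.

For sharpness, take unit variances and all gaps equal to $\delta$. Then $H^0=2(1+\sqrt{k-1})^2/\delta^2$, while $H\ge(k-1)/I(\delta)$. Hence

$$\liminf_{k\to\infty}\frac{H-H^0}{k}\ge\frac1{I(\delta)}-\frac2{\delta^2},$$

and the right side tends to $1$ as $\delta\to0$. ∎

### 4.2. Examples

The following figures are computed from (2), without simulation.

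*Example 1. One Distant Design.* Take $k=3$, $b=1$, unit variances, $\delta_2=1$ and $\delta_3=D>1$. The vector $(4,4,4)$ has $G^0\ge1$, so $H\le15$.

Rule (1) gives $\alpha_3\le D^{-2}$. The minimizer defining $H^0$ has $1/n_1+1/n_2=1/2$ and $1/n_1+1/n_3=D^2/2$, so it too has $\alpha_3=O(D^{-2})$. Since $G(\alpha)\le\alpha_3I(D)$, both costs grow at least as fast as a constant times $D^2/\log D$. Thus the OCBA and normal Glynn–Juneja proportions can lose an unbounded factor, whatever selection rule follows them.

*Example 2. One Hundred Designs.* Experiment 5 of Chen et al. (2000) has unit variances and gaps $\delta_i=i/10$ for $i=1,\dots,99$. The closest pair alone forces $H^0\ge800$. The choice $n_b=400$, $n_i=400/(2i^2-1)$ has $G^0(n)=1$ and total at most

$$400\Big(2+\sum_{i\ge2}\frac1{2(i^2-1)}\Big)=950.$$

Corollary 1 then gives $H\le1050$. Rule (1) gives the last design a share below $1/(2.63\cdot99^2)$, and $I(9.9)<2.3$. Equal allocation has $G\le G^0=1/40000$. The resulting costs are:

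| Allocation | Worst-case cost |
|---|---|
| Equal allocation | at least 40,000 |
| OCBA proportions (1) | more than 11,000 |
| Allocation (17) | between 800 and 1,050 |

For these means and variances, (17) asymptotically needs less than a tenth of the OCBA budget for the same distribution-free guarantee. Its cost exceeds $H^0$ by at most 12.5%.

## 5. Conclusions

We have determined the minimax error exponent of static budget allocation over the class $\mathcal P$, assuming only independence and variance bounds, with explicit upper and lower bounds at finite budgets. The optimal allocation solves a convex program in one variable. Its cost exceeds the normal-theory optimum by at most one replication per design for each unit of the error exponent.

Two limitations remain. First, the constant in $\psi$ is not optimized, and the upper bound is informative only once the exponent exceeds about 27. Second, allocation (17), like (1), takes the problem parameters as inputs. We make no claim for a sequential version that substitutes estimates. Even for normal outputs, no sequential procedure matches the best static exponent at every configuration when $k\ge3$ (Goldberger, 2026), and tracking the optimal proportions can destroy exponential convergence (Li and Wan, 2026).

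## References

Agrawal, S., Juneja, S., and Glynn, P. 2020. Optimal δ-correct best-arm selection for heavy-tailed distributions. *Algorithmic Learning Theory*. arXiv:1908.09094.

Agrawal, S., Koolen, W. M., and Juneja, S. 2021. Optimal best-arm identification methods for tail-risk measures. *Advances in Neural Information Processing Systems* 34.

Blanchet, J., Liu, J., and Zwart, B. 2008. Large deviations perspective on ordinal optimization of heavy-tailed systems. *Proceedings of the 2008 Winter Simulation Conference*.

Catoni, O. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 48: 1148–1185.

Chen, C. H., Lin, J., Yücesan, E., and Chick, S. E. 2000. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems* 10: 251–270.

Degenne, R., and Mathieu, T. 2024. Information lower bounds for robust mean estimation. arXiv:2403.01892.

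Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. 2016. Sub-Gaussian mean estimators. *Annals of Statistics* 44: 2695–2725.

Du, J., Ryzhov, I. O., and Gao, S. 2025. Optimal simulation allocations under general multi-parameter uncertainty. arXiv:2509.02138.

Glynn, P., and Juneja, S. 2004. A large deviations perspective on ordinal optimization. *Proceedings of the 2004 Winter Simulation Conference*, pp. 577–585.

Glynn, P., and Juneja, S. 2015. Selecting the best system and multi-armed bandits. arXiv:1507.04564.

Goldberger, M. 2026. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

Jourdan, M., Degenne, R., and Kaufmann, E. 2023. Dealing with unknown variances in best-arm identification. *Algorithmic Learning Theory*.

Li, Z., and Wan, Y. 2026. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

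Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. 2026. Combining e-values using demi-supermartingales. arXiv:2603.10329.

Nishiyama, T. 2020. A tight lower bound for the Hellinger distance with given means and variances. arXiv preprint.

Nishiyama, T. 2021. Tight lower bounds for α-divergences under moment constraints and relations between different α. arXiv preprint.

Owen, A. B. 1988. Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75: 237–249.

Ryzhov, I. O. 2016. On the convergence rates of expected improvement methods. *Operations Research* 64: 1515–1528.

Shin, D., Broadie, M., and Zeevi, A. 2018. Tractable sampling strategies for ordinal optimization. *Operations Research* 66: 1693–1712.

van Parys, B. P. G., and Zwart, B. 2026. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.
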